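# The Pass Complexity of Support Recovery: Sharp Bounds for Small-Memory Algorithms with Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

On well-conditioned problems, hard thresholding finds the support of an $s$-sparse signal in $O(s)$ iterations. The Lasso needs about $2s\log d$ Gaussian measurements for the same task. We prove lower bounds of both kinds for every algorithm that reads the $d$ columns of an $n\times d$ Gaussian design in $P$ passes and keeps $M$ bits of memory, however much it computes.

First, if $s$ is large, $n\ge s$ and $M\le d/s^6$, some signals require $s$ passes even without noise. Second, consider noiseless signals with equal magnitudes, $s\to\infty$, $s=d^{o(1)}$, and $n=2\alpha s\log d$ with $0<\alpha<1$. The least possible value of $PM$ is then $d^{1-\alpha+o(1)}$.

Both lower bounds come from one argument, which applies to every list of magnitudes and limits the progress of each pass by a scalar recursion. When $s+\log d\ll n=d^{o(1)}$ and the logarithm of the dynamic range is $d^{o(1)}$, a single thresholding algorithm with $d^{o(1)}$ memory matches the recursion up to a factor $1\pm\epsilon$ in $n$. No complexity assumption is used.

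## 1 Introduction

We study the problem of finding the support $S$ of an $s$-sparse signal $\bar{\mathbf x}\in\mathbb R^d$ from

$$\mathbf y=\mathbf A\bar{\mathbf x}+\sigma\mathbf e,\qquad\sigma\ge0, \tag{1}$$

where $\mathbf A\in\mathbb R^{n\times d}$ and $\mathbf e\in\mathbb R^n$ have independent $N(0,1)$ entries. Two costs have received much attention: the number of iterations and the number of measurements.

Regarding iterations, orthogonal matching pursuit succeeds in $s$ steps when $\sigma=0$ and $n\ge Cs\log d$ [24]. Bouchot, Foucart and Hitczenko [6] proved an $O(s)$ bound for hard thresholding pursuit [11]. Shen and Li [22] treated the whole family of partial hard thresholding (PHT) algorithms [15]. They obtained bounds of order $s\kappa\log\kappa$, where $\kappa$ is the restricted condition number. None of these bounds depends on how much the nonzero entries differ in size, and all are linear in $s$.

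Regarding measurements, the Lasso has a threshold at $n\approx2s\log d$ [25], although exhaustive search needs only $s+1$ noiseless measurements. For signals with equal magnitudes and a little noise, this threshold is believed to bind all efficient algorithms when $s$ is much smaller than $d$. The evidence comes from the optimization landscape [12] and from low-degree polynomials [1, 3].

It is natural to ask whether these costs belong to the problem or to the algorithms. We answer this under a restriction that the greedy and thresholding methods above share. For least squares, one iteration of PHT with sparsity parameter $k$ sweeps once over the columns of $\mathbf A$, retains the best few, and solves a small problem on them. It is thus one pass with $O(nk)$ stored numbers. Likewise, $t$ iterations of approximate message passing take $O(t)$ passes and $O(nt)$ stored numbers, since each coordinate can be recomputed from its column and the past residuals. We therefore consider all algorithms that make passes over the columns with a bounded number of bits. Some bound on memory is needed, as one pass suffices if $\mathbf A$ can be stored.

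### 1.1 Contribution

Let $x_1\ge\dots\ge x_s>0$ be the magnitudes of the nonzero entries. Once the top $j$ entries are known, the others act as noise of variance $E(j)=\sigma^2+\sum_{i>j}x_i^2$. A correlation test then detects the entries with $x_i^2$ above roughly $(2\log d/n)E(j)$. We show that small-memory algorithms cannot do better than repeating this test.

- Theorem 3 is a non-asymptotic lower bound for every list of magnitudes.
- Theorem 4 matches it pass by pass, including the constant 2. It assumes $s+\log d\ll n=d^{o(1)}$ and a mild bound on the dynamic range.
- Corollary 5 shows that $s$ passes are necessary when $s$ is large, $n\ge s$ and $M\le d/s^6$. In this model the linear dependence on $s$ in [6, 22] is unavoidable.
- Corollary 6 shows that, for equal magnitudes with $s\to\infty$ and $s=d^{o(1)}$, a constant-factor saving over $2s\log d$ measurements forces $PM$ to be a power of $d$. It gives the exact exponent in the noiseless case.

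### 1.2 Related Work

Grouping the support by magnitude is the main device of [6, 22], and our layers are a version of it. The recursion itself is familiar from successive cancellation [10, 16]. Our algorithm is a variant of stagewise orthogonal matching pursuit [9]. To our knowledge, the converse for arbitrary memory-bounded algorithms is new. The closest converse in spirit is that of Celentano, Montanari and Wu [8], who bound the error of each iteration of a general first-order method when $n$ is proportional to $d$.

Memory lower bounds for sparse regression and planted problems usually concern a stream of samples, that is, of rows [13, 21, 23]. There the algorithm never sees a whole column. Communication bounds for estimation from feature-distributed data appear in [27], and pass lower bounds for low-dimensional linear programs appear in [2]. Lattice reduction recovers integer signals from very few noiseless measurements in polynomial time [26], but it works on all columns at once.

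Our proof uses the rectangle property of protocols, as in [4, 7]. It also uses the fact that an event of moderate probability changes few marginals of a product measure [19, 21]. The pass-by-pass comparison follows the idea of pointer chasing [14, 18]. In our setting the instance cannot be designed: the planted columns are Gaussian and are all coupled through $\mathbf y$.

### 1.3 Notation

We write $[m]=\{1,\dots,m\}$, $(z)_+=\max\{z,0\}$, and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural. The columns of $\mathbf A$ are $\mathbf a_1,\dots,\mathbf a_d$. Their common law is $\mu=N(\mathbf 0,\mathbf I_n)$, with density $\varphi$. The list $x_1\ge\dots\ge x_s>0$ is called the *profile* of the signal.

Section 2 states the results and Section 3 presents the two key lemmas. All proofs are in the appendix.

## 2 Main Results

**Definition 1** (Column-streaming algorithm). An algorithm with $P\ge1$ passes and $M\ge1$ bits has a state in $\{0,1\}^M$. It has free access to $\mathbf y$ and to an independent random seed $\omega$. In each pass it reads $\mathbf a_1,\dots,\mathbf a_d$ in this order. On reading $\mathbf a_j$ in pass $t$, it replaces its state by any measurable function of $t$, $j$, the state, $\mathbf a_j$, $\mathbf y$ and $\omega$. Its output $\hat S\subset[d]$, with $|\hat S|\le s$, is a measurable function of the final state, $\mathbf y$ and $\omega$.

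The memory is counted in bits, so the methods of Section 1 are covered when run in finite precision.

**Definition 2** (Layers). Let $E(j)=\sigma^2+\sum_{i>j}x_i^2$. For $\lambda\in(0,1)$, put $j_0=0$ and

$$j_t=j_t(\lambda)=\#\{i: x_i^2\ge\lambda E(j_{t-1})\}. \tag{2}$$

The $t$-th layer is $\{j_{t-1}+1,\dots,j_t\}$. Let $T(\lambda)$ be the first $t$ with $j_t=s$, and $T(\lambda)=\infty$ if there is none.

The sequence $j_t$ is nondecreasing, and it is constant from $t=s$ on.

### 2.1 A Lower Bound for Every Profile

For $\lambda\in(0,1)$, $\tau>0$ and an integer $N\ge1$, define

$$\Gamma=\frac n2\log\frac1{1-\lambda}+\sqrt\lambda\left(\sqrt{2n\tau}+\tau\right),\qquad \Delta(N)=se^{-\tau}+3s\sqrt{\frac{PMe^{\Gamma}}{N}}. \tag{3}$$

Since $\log\frac1{1-\lambda}\le\frac\lambda{1-\lambda}$, we have

$$\Gamma\le(\sqrt\gamma+\sqrt\tau)^2,\qquad\text{where }\gamma=\frac{n\lambda}{2(1-\lambda)}. \tag{4}$$

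The hard instance is the *reversed placement*. Take disjoint intervals $I_1,\dots,I_s\subset[d]$ of length $\lfloor d/s\rfloor$, which are read in the order $I_s,\dots,I_1$. Draw $J_i\in I_i$ uniformly and independently, and put $\bar x_{J_i}=x_i$.

**Theorem 3.** *Fix any $n$, $d\ge s$, $\sigma\ge0$, profile, $\lambda\in(0,1)$ and $\tau>0$. Under the reversed placement, every algorithm with $P$ passes and $M$ bits satisfies*

$$\Pr\left(J_i\in\hat S\text{ for some }i>j_P(\lambda)\right)\le\Delta(\lfloor d/s\rfloor).$$

*In particular, if $P<T(\lambda)$, there is a fixed signal with this profile whose support is recovered with probability at most $\Delta(\lfloor d/s\rfloor)$.*

The algorithm may know the profile and $\sigma$. The same proof applies when $s$ machines hold the blocks $I_i$ and each broadcasts $M$ bits in each of $P$ rounds.

### 2.2 A Matching Algorithm

The algorithm receives $s$, a parameter $\epsilon\in(0,1)$, and bounds $0<b_0\le x_s$ and $b_1^2\ge E(0)$. It is given neither the profile nor $\sigma$. Put

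$$\delta=\frac\epsilon{100},\qquad h=(1+\delta)\sqrt{2\log d},\qquad \eta=\frac{\delta b_0}{\sqrt s\,b_1},\qquad \nu_k=2^{-k}b_1^2 .$$

Let $L$ be the least integer with $\nu_L\le\delta b_0^2/2$. From the seed, draw independent vectors $\mathbf w^L\sim N(\mathbf 0,\nu_L\mathbf I)$ and $\boldsymbol\zeta^k\sim N(\mathbf 0,(\nu_k-\nu_{k+1})\mathbf I)$ for $0\le k<L$. Set $\mathbf w^k=\mathbf w^{k+1}+\boldsymbol\zeta^k$ and $\mathbf y^k=\mathbf y+\mathbf w^k$. These are copies of $\mathbf y$ with decreasing amounts of added noise.

Selected columns are stored with their entries rounded to multiples of $\eta$. For a set $U$ of stored columns, let $\Pi_U$ be the projection onto the span of the rounded columns, and let $\mathbf u(U,k)=(\mathbf I-\Pi_U)\mathbf y^k$. Starting from $S^0=\emptyset$, pass $t$ computes

$$\begin{aligned}
k_t&=\min\{k: \|\mathbf u(S^{t-1},k)\|^2\ge n\nu_k/\delta\}\quad(k_t=L\text{ if there is none}),\\
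\mathbf u^t&=\mathbf u(S^{t-1},k_t),\\
S^t&=S^{t-1}\cup\{j:|\langle\mathbf a_j,\mathbf u^t\rangle|>h\|\mathbf u^t\|\}.
\end{aligned}$$

The algorithm stops after $s$ passes, or at the end of a pass in which $|S^t|=s$, and $S^t$ is held constant afterwards. It gives up if it would have to store more than $s$ columns or an entry larger than $d$ in magnitude. It uses polynomially many arithmetic operations in $d$, $n$ and $L$.

**Theorem 4.** *Let $d\to\infty$ with $n=d^{o(1)}$, $n/(s+\log d)\to\infty$ and $\log(b_1/b_0)\le d^{o(1)}$. Fix $0<\beta<\epsilon<1$ and put $\lambda_\pm=2(1\pm\epsilon)\log d/n$.*

*(i) The above algorithm uses $O(sn\log(db_1/b_0))=d^{o(1)}$ bits. Consider any signal with $x_s\ge b_0$ and $E(0)\le b_1^2$. With probability $1-o(1)$, for all $t$ the set $S^t$ is contained in $S$ and contains the positions of the $j_t(\lambda_+)$ largest entries. Hence $T(\lambda_+)$ passes suffice when this number is finite.*

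*(ii) Consider any profile and any algorithm with $PM\le d^\beta$. Under the reversed placement, with probability $1-o(1)$ the output contains no $J_i$ with $i>j_P(\lambda_-)$. Hence fewer than $T(\lambda_-)$ passes do not suffice.*

**Remark.** Suppose that $\sigma=0$ and $s\lambda_+^2\le\lambda_-$, which holds slightly above $n=2s\log d$. One step of (2) with $\lambda_+$ multiplies $E$ by at most $s\lambda_+$. Two such steps therefore go at least as far as one step with $\lambda_-$. Thus $T(\lambda_+)\le2T(\lambda_-)$ for every profile.

### 2.3 Iterations and Measurements

**Corollary 5** (Passes). *Let $s\to\infty$, $n\ge s$, $\sigma\ge0$ and $M\le d/s^6$. For $1\le q\le s$, consider the profile $x_i=(n+1)^{-(i-s+q-1)_+/2}$, for which $x_1/x_s=(n+1)^{(q-1)/2}$.*

*(i) Under the reversed placement, an algorithm with $P<q$ passes recovers the support with probability $o(1)$.*

*(ii) If $q=s$ and the entries are placed uniformly at random, the same holds for $P\le(1/2-\epsilon)s$, for any fixed $\epsilon>0$.*

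If $\sigma=0$ and $\lambda_+\le1/s$, each step of (2) includes the largest remaining entry, so $T(\lambda_+)\le s$. In that part of the regime of Theorem 4, with $s\to\infty$, the worst-case number of passes is therefore exactly $s$.

**Corollary 6** (Measurements). *Let $x_1=\dots=x_s=1$.*

*(i) Let $s\ge2$ and $\sigma\ge0$. Suppose that, for every such signal, an algorithm finds at least one index of $S$ with probability at least $1/2$. Then*

$$n\ge(s-1)\log\frac{d}{5000\,s^5PM}.$$

*In the next two parts, $s\to\infty$, $s=d^{o(1)}$ and $n=(2\alpha+o(1))s\log d$, with $\alpha>0$ and $\epsilon>0$ fixed.*

*(ii) If $\sigma\ge0$, $PM\le d^{1-\alpha-\epsilon}$ and $S$ is uniformly random, then $\hat S\cap S=\emptyset$ with probability $1-o(1)$.*

*(iii) If $\sigma=0$, one pass recovers $S$ with probability $1-o(1)$. It uses $d^{1-\alpha+\epsilon}$ bits and exhaustive search when $\alpha<1$, and $d^{o(1)}$ bits and polynomial time when $\alpha>1$.*

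## 3 Proof Sketch

The difficulty in the lower bound is that the planted columns are strongly dependent given $\mathbf y$. Without noise, any $s-1$ of them determine the last. We therefore compare the real execution with one in which each block acts as if it held no planted column until a prescribed time. The likelihood ratio of the two executions has one factor per block, and each factor involves only one planted column.

Let $I_1,\dots,I_s$ be disjoint intervals of length $N$, *in any order*. Draw $J_i\in I_i$ uniformly and independently, and put $\bar x_{J_i}=x_i$. The reading of $I_i$ in pass $t$ is called the $t$-th *turn* of $i$. Given integers $c_i\in\{0,\dots,P\}$, we call the first $c_i$ turns of $i$ *dormant* and the others *active*. For $c_i\ge1$, let $K_i$ be the set of indices that have an active turn before the last dormant turn of $i$. Note that $i\notin K_i$.

**Lemma 7.** *Suppose that every $i$ with $c_i\ge1$ satisfies*

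$$x_i^2\le\lambda\Big(\sigma^2+\sum_{l\notin K_i}x_l^2\Big). \tag{5}$$

*Then $\Pr(J_i\in\hat S\text{ for some }i\text{ with }c_i=P)\le\Delta(N)$.*

The difficulty in the upper bound is that all passes reuse the same data. A union bound over the $2^s$ possible selected sets is too costly to control the score of one column. However, a rejected column is only known to lie in a symmetric convex set. The next lemma shows that such information can barely lower the score of another column. The added noise controls the error term.

**Lemma 8.** *Let $C\subset\mathbb R^n$ be a closed symmetric convex set with nonempty interior. Let $\mathbf a\sim\mu$, $\mathbf a'_1,\dots,\mathbf a'_m\sim\mu(\cdot\mid C)$ and $\mathbf w\sim N(\mathbf 0,\nu\mathbf I)$ be independent, with $\nu>0$. For nonzero scalars $x,x'_1,\dots,x'_m$, put*

$$\mathbf r=x\mathbf a+\sum_lx'_l\mathbf a'_l+\mathbf w,\qquad v=x^2+\sum_l(x'_l)^2+\nu .$$

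*Condition on any value of $\mathbf r$, and write $\mathbf r=\mathbf u+\mathbf p$ with $\mathbf u\ne\mathbf 0$. For $z>0$, with conditional probability at least $1-e^{-z^2/2}$,*

$$\frac{|\langle\mathbf a,\mathbf u\rangle|}{\|\mathbf u\|}\ge|x|\left(\frac{\|\mathbf u\|-\|\mathbf p\|}{v}-\frac{\|\mathbf p\|^2}{4\nu\|\mathbf u\|}\right)-z .$$

## 4 Conclusion and Future Work

For Gaussian designs, with passes and memory of size $d^{o(1)}$ and in the regime of Theorem 4, the recursion (2) determines how quickly the support can be found. It accounts for both the $s$ iterations and the $2s\log d$ measurements seen in earlier work.

Our lower bounds concern a fixed order of the columns, and they do not rule out polynomial-time algorithms with large memory. The constants are sharp only for $s=d^{o(1)}$, and we have not optimized the powers of $s$. Sharp bounds for $s$ polynomial in $d$, and for adaptive access to the columns, remain open.

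## References

[1] G. Arpino and R. Venkataramanan. Statistical-computational tradeoffs in mixed sparse linear regression. COLT, 2023.

[2] S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. PODS, 2019.

[3] A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, and I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. NeurIPS, 2022.

[4] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. J. Comput. Syst. Sci., 2004.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford, 2013.

[6] J.-L. Bouchot, S. Foucart, and P. Hitczenko. Hard thresholding pursuit algorithms: number of iterations. Appl. Comput. Harmon. Anal., 2016.

[7] M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

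[8] M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. COLT, 2020.

[9] D. Donoho, Y. Tsaig, I. Drori, and J.-L. Starck. Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. IEEE Trans. Inf. Theory, 2012.

[10] A. Fletcher, S. Rangan, and V. Goyal. Ranked sparse signal support detection. IEEE Trans. Signal Process., 2012.

[11] S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. SIAM J. Numer. Anal., 2011.

[12] D. Gamarnik and I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. Ann. Statist., 2022.

[13] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

[14] V. Guruswami and K. Onak. Superlinear lower bounds for multipass graph processing. Algorithmica, 2016.

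[15] P. Jain, A. Tewari, and I. Dhillon. Partial hard thresholding. IEEE Trans. Inf. Theory, 2017.

[16] A. Joseph and A. Barron. Fast sparse superposition codes have near exponential error probability for $R<C$. IEEE Trans. Inf. Theory, 2014.

[17] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[18] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.

[19] R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.

[20] A. Saumard and J. Wellner. Log-concavity and strong log-concavity: a review. Statistics Surveys, 2014.

[21] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NIPS, 2014.

[22] J. Shen and P. Li. Partial hard thresholding: towards a principled analysis of support recovery. NIPS, 2017.

[23] J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. COLT, 2015.

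[24] J. Tropp and A. Gilbert. Signal recovery from random measurements via orthogonal matching pursuit. IEEE Trans. Inf. Theory, 2007.

[25] M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans. Inf. Theory, 2009.

[26] I. Zadik and D. Gamarnik. High dimensional linear regression using lattice basis reduction. NeurIPS, 2018.

[27] Scalable estimation and inference for feature-distributed high-dimensional data. arXiv:2612.12417, 2026.

## A Proof for Section 2

We begin with the two lemmas of Section 3.

*Proof of Lemma 7.* The columns outside $\bigcup_iI_i$ are independent of everything else, so we include them in $\omega$. The state at the end of a turn of $i$ is called its *message*. It is a function of the block $\mathbf X_i=(\mathbf a_j)_{j\in I_i}$, the earlier messages, $\mathbf y$ and $\omega$. The output is a function of the messages, $\mathbf y$ and $\omega$.

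Write $\mathbf V_i=\mathbf a_{J_i}$ and $Z=(\mathbf y,\omega,(J_i,\mathbf V_i)_{i\le s})$. Let $\mu_{j,\mathbf v}$ be the law of a block whose column $j$ equals $\mathbf v$ and whose other columns are independent with law $\mu$. Given $Z$, the blocks are independent, and $\mathbf X_i$ has law $\mu_i:=\mu_{J_i,\mathbf V_i}$.

For a sequence of messages $\pi$, let $R_i(\pi)$ be the set of blocks that would produce the recorded message at each turn of $i$ in $\pi$. This set depends on $Z$ only through $\mathbf y$ and $\omega$. The law $\mathbb P$ of the real execution satisfies

$$\mathbb P(\pi\mid Z)=\prod_{i=1}^s\mu_i(R_i(\pi)). \tag{6}$$

**Step 1: the comparison process.** Define a law $\mathbb Q$ under which $Z$ has the same distribution and the messages are generated one at a time. At a turn of $i$ with history $\pi$, the next message is $w\in\{0,1\}^M$ with probability

$$\frac{\mu^N(R_i(\pi w))}{\mu^N(R_i(\pi))}\quad\text{if the turn is dormant},\qquad\frac{\mu_i(R_i(\pi w))}{\mu_i(R_i(\pi))}\quad\text{if it is active}.$$

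These are probability distributions, because the sets $R_i(\pi w)$ partition $R_i(\pi)$. If the second denominator vanishes, a fixed message is sent.

Let $\pi$ be a full transcript with $\mathbb Q(\pi\mid Z)>0$. Let $\pi^{(i)}$ be its prefix ending with the last dormant turn of $i$, which is empty if $c_i=0$. Put

$$R_i^\circ=R_i(\pi^{(i)}),\qquad\ell_i=\frac{\mu_i(R_i^\circ)}{\mu^N(R_i^\circ)}.$$

If all $\ell_i$ are positive, no denominator vanishes along $\pi$. The products then telescope to

$$\mathbb Q(\pi\mid Z)=\prod_i\mu^N(R_i^\circ)\,\frac{\mu_i(R_i(\pi))}{\mu_i(R_i^\circ)}.$$

If some $\ell_i$ is zero, then (6) is zero. In both cases $\mathbb P(\pi\mid Z)=\mathbb Q(\pi\mid Z)\prod_i\ell_i$. Hence

$$\mathrm{TV}(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb Q}\Big(1-\prod_i\ell_i\Big)_+\le\sum_i\mathbb E_{\mathbb Q}(1-\ell_i)_+ . \tag{7}$$

**Step 2: one factor.** If $c_i=0$, then $\ell_i=1$. Otherwise, let $G=(\mathbf y,\omega,(J_l,\mathbf V_l)_{l\in K_i})$. The transition probabilities that generate $\pi^{(i)}$ depend on $Z$ only through $G$. Thus, under $\mathbb Q$, the prefix $\pi^{(i)}$ is conditionally independent of $(J_i,\mathbf V_i)$ given $G$.

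Given $G$, the index $J_i$ is uniform and independent of $\mathbf V_i$. The variable $G$ is informative about $\mathbf V_i$ only through

$$\mathbf y-\sum_{l\in K_i}x_l\mathbf V_l=\sum_{l\notin K_i}x_l\mathbf V_l+\sigma\mathbf e .$$

By (5), each coordinate of this vector has squared correlation at most $\lambda$ with the corresponding coordinate of $\mathbf V_i$. Let $g$ be the density of $\mathbf V_i$ given $G$, with respect to $\mu$. Lemma 9 gives $\Pr(g(\mathbf V_i)>e^\Gamma)\le e^{-\tau}$.

Now condition on $G$ and $\pi^{(i)}$, which fixes both $g$ and $R_i^\circ$. Put $f_j(\mathbf v)=\mu_{j,\mathbf v}(R_i^\circ)/\mu^N(R_i^\circ)$, so that $\ell_i=f_{J_i}(\mathbf V_i)$. We have $\int g^2\mathbf 1\{g\le e^\Gamma\}\,d\mu\le e^\Gamma$. The Cauchy–Schwarz inequality and Lemma 10 therefore yield

$$\frac1N\sum_{j\in I_i}\int g\,\mathbf 1\{g\le e^\Gamma\}(1-f_j)_+\,d\mu\le\left(\frac{2e^\Gamma}{N}\log\frac1{\mu^N(R_i^\circ)}\right)^{1/2}.$$

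The number $\mu^N(R_i^\circ)$ is the product of the $\mathbb Q$-transition probabilities of the $c_i$ dormant messages of $i$. Each message has conditional entropy at most $M\log2$. Hence $\mathbb E_{\mathbb Q}\log(1/\mu^N(R_i^\circ))\le PM$. By Jensen's inequality,

$$\mathbb E_{\mathbb Q}(1-\ell_i)_+\le e^{-\tau}+\sqrt{2PMe^\Gamma/N}. \tag{8}$$

**Step 3: the output.** If $c_i=P$, then $(\pi,\mathbf y,\omega)$ is independent of $J_i$ under $\mathbb Q$. Therefore

$$\sum_{i:\,c_i=P}\mathbb Q(J_i\in\hat S)\le\frac1N\sum_i\mathbb E_{\mathbb Q}|\hat S\cap I_i|\le\frac sN\le s\sqrt{\frac{PMe^\Gamma}{N}} .$$

Adding the total variation bound from (7) and (8) gives at most $\Delta(N)$. $\square$

*Proof of Lemma 8.* Let $f$ be the density of $\mathbf r-x\mathbf a$, let $F$ be the density of $\mathbf r$, and put $\psi=-\log F$. Both densities are smooth, positive and even.

By Lemma 11(a), $f$ is log-concave and $\nabla^2\psi\succeq\mathbf I/v$. Since $\mathbf r$ has the independent Gaussian summand $\mathbf w$,

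$$\nabla^2\psi=\mathbf I/\nu-\mathrm{Cov}(\mathbf w\mid\mathbf r)/\nu^2\preceq\mathbf I/\nu .$$

As $\nabla\psi(\mathbf 0)=\mathbf 0$, integrating the Hessian along the segment from $\mathbf 0$ to $\mathbf r$ gives

$$\nabla\psi(\mathbf r)=\mathbf r/v+\mathbf H\mathbf r,\qquad\mathbf 0\preceq\mathbf H\preceq\mathbf I/\nu .$$

The conditional density of $\mathbf a$ is $\varphi(\mathbf a)f(\mathbf r-x\mathbf a)/F(\mathbf r)$. Gaussian integration by parts shows that its mean is $x\nabla\psi(\mathbf r)$. Moreover,

$$\langle\mathbf H\mathbf r,\mathbf u\rangle=\left\langle\mathbf H\left(\mathbf u+\tfrac{\mathbf p}2\right),\mathbf u+\tfrac{\mathbf p}2\right\rangle-\tfrac14\langle\mathbf H\mathbf p,\mathbf p\rangle\ge-\frac{\|\mathbf p\|^2}{4\nu},$$

and $\langle\mathbf r,\mathbf u\rangle\ge\|\mathbf u\|(\|\mathbf u\|-\|\mathbf p\|)$. So the conditional mean of $\mathrm{sign}(x)\langle\mathbf a,\mathbf u\rangle/\|\mathbf u\|$ is at least the first term of the claimed bound. The conditional density is $\varphi$ times a log-concave function, and Lemma 11(b) controls the deviation from the mean. $\square$

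### A.1 Proof of Theorem 3

*Proof.* Set $c_i=t-1$ if $i$ is in layer $t\le P$, and $c_i=P$ if $i>j_P$. The indices active in pass $t$ are then exactly those in $[j_t]$.

Consider $i$ with $c:=c_i\ge1$, so that $i>j_c$. In pass $c$, the indices that come before $i$ are larger than $i$, and hence dormant. It follows that $K_i=[j_{c-1}]$. Since $i>j_c$, (2) gives $x_i^2<\lambda E(j_{c-1})$, which implies (5).

Lemma 7 proves the first claim. The second follows by averaging over $J_1,\dots,J_s$. $\square$

### A.2 Proof of Theorem 4

*Proof.* For part (ii), apply Theorem 3 with $\lambda=\lambda_-$ and $\tau=\log s+\sqrt{\log d}$. Here $\lambda_-\to0$ and $\tau=o(\log d)$, so (4) gives $\Gamma\le(1-\epsilon+o(1))\log d$. Thus $\Delta(\lfloor d/s\rfloor)\le o(1)+d^{(\beta-\epsilon)/2+o(1)}=o(1)$.

We turn to part (i). The memory bound is immediate. The selected sets do not depend on the order of the columns, so we may assume $S=[s]$ and $|\bar x_i|=x_i$. We write $j_t=j_t(\lambda_+)$.

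**Step 1: false selections.** Call *support run* the execution that ignores all columns outside $S$ and never gives up. Its test vectors are independent of the ignored columns. Each ignored column passes a given test with probability at most $2e^{-h^2/2}\le2d^{-1-2\delta}$, and there are at most $s$ tests. Also, with probability $1-o(1)$ no entry of $\mathbf A_S$ exceeds $d$ in magnitude. The real run therefore equals the support run with probability $1-o(1)$.

**Step 2: norms and noise levels.** For $U\subsetneq S$ and $0\le k\le L$, put

$$E_U=\sigma^2+\sum_{i\in S\setminus U}x_i^2,\qquad v=E_U+\nu_k,\qquad\mathbf r=\mathbf y^k-\mathbf A_U\bar{\mathbf x}_U .$$

Then $\mathbf r\sim N(\mathbf 0,v\mathbf I)$ is independent of $\Pi_U$, which has rank at most $s=o(n)$. By Gaussian concentration,

$$\big|\|\mathbf r\|-\sqrt{nv}\big|\le\delta\sqrt{nv},\qquad\|\Pi_U\mathbf r\|\le\delta\sqrt{nv}, \tag{9}$$

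except with probability $3e^{-c\delta^2n}$, for an absolute constant $c>0$ and large $d$. There are at most $2^s(L+1)=e^{o(n)}$ pairs $(U,k)$. Hence the event $\mathcal G$ that (9) holds for all of them has probability $1-o(1)$.

Let $\tilde{\mathbf A}_U$ be the rounded matrix, $\mathbf u=\mathbf u(U,k)$ and $\mathbf p=\mathbf r-\mathbf u$. Then

$$\mathbf p=\Pi_U\mathbf r-(\mathbf I-\Pi_U)(\mathbf A_U-\tilde{\mathbf A}_U)\bar{\mathbf x}_U .$$

The two terms are orthogonal. The second has norm at most $\eta\sqrt{ns}\,b_1=\delta\sqrt n\,b_0\le\delta\sqrt{nv}$. So (9) implies

$$\|\mathbf p\|^2\le2\delta^2nv,\qquad\big|\|\mathbf u\|-\sqrt{nv}\big|\le3\delta\sqrt{nv}. \tag{10}$$

In particular, $0.94\,nv\le\|\mathbf u\|^2\le1.07\,nv$. Thus the condition $\|\mathbf u\|^2\ge n\nu_k/\delta$ implies $\nu_k\le2\delta E_U$, and its failure implies $\nu_k>0.94\,\delta E_U$. On $\mathcal G$, the condition fails at $k=0$ and holds at $k=L$. The level chosen for $U$ therefore satisfies

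$$\delta E_U/3\le\nu_k\le2\delta E_U . \tag{11}$$

Call $(U,k)$ *good* if (9) and (11) hold.

**Step 3: leaving one column out.** Fix $i$ in layer $t$. Consider the support run that also ignores column $i$, with $\mathbf y$ unchanged. Let $U$ be its selected set at the start of pass $t$, and let $k$ be its level in that pass. Let $\mathcal B_i$ be the event that $U\supset[j_{t-1}]$, that $(U,k)$ is good, and that $\mathbf a_i$ would fail the test of pass $t$. We show that $\Pr(\mathcal B_i)\le d^{-\delta^2}$.

Fix a possible history of this run, consisting of its selected sets before pass $t$ and its levels up to pass $t$. The levels are nondecreasing, because $\|\mathbf u(U,k)\|$ does not increase when $U$ grows. Condition on $\mathbf A_U$, on $\boldsymbol\zeta^0,\dots,\boldsymbol\zeta^{k-1}$ and on $\mathbf r$. These determine $\mathbf y^0,\dots,\mathbf y^k$, and hence the test vectors $\mathbf u^1,\dots,\mathbf u^t$ of the history. They also determine whether $(U,k)$ is good.

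The run has the given history exactly when two conditions hold. The first is determined by the conditioned variables. The second is that every $\mathbf a_l$ with $l\in S\setminus(U\cup\{i\})$ lies in the symmetric convex set

$$C=\left\{\mathbf a:|\langle\mathbf a,\mathbf u^{t'}\rangle|\le h\|\mathbf u^{t'}\|\text{ for all }t'<t\right\}.$$

We have $\mathbf r=\sum_{l\in S\setminus U}\bar x_l\mathbf a_l+(\sigma\mathbf e+\mathbf w^k)$, and these summands are independent of $\mathbf A_U$ and $\boldsymbol\zeta^0,\dots,\boldsymbol\zeta^{k-1}$. The set $C$ is fixed once we have conditioned. By Bayes' formula, the law of $\mathbf a_i$ given the conditioned variables and the history is the conditional law in Lemma 8, with $\nu=\sigma^2+\nu_k$.

Suppose that $(U,k)$ is good. By (10) and (11), $v\le(1+2\delta)E_U$ and $\|\mathbf p\|^2/(4\nu)\le1.6\,\delta n$. The first term of the bound in Lemma 8 is thus at least

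$$x_i\sqrt{\frac nv}\left(1-5\delta-\frac{1.6\,\delta}{1-3\delta}\right)\ge(1-8\delta)\,x_i\sqrt{\frac n{E_U}} .$$

If also $U\supset[j_{t-1}]$, then $E_U\le E(j_{t-1})\le x_i^2/\lambda_+$. Since $\sqrt{1+\epsilon}\ge1+40\delta$, the right-hand side is at least $(1+28\delta)\sqrt{2\log d}$. Taking $z=\delta\sqrt{2\log d}$, the column passes the test with conditional probability at least $1-d^{-\delta^2}$. Averaging over histories proves the claim.

**Step 4: induction.** With probability $1-o(1)$, the event $\mathcal G$ holds and no $\mathcal B_i$ occurs. Suppose that $S^{t-1}\supset[j_{t-1}]$, and let $i\notin S^{t-1}$ be in layer $t$. Column $i$ has not been selected, so the run of Step 3 has agreed with the support run so far. Its pair $(U,k)=(S^{t-1},k_t)$ is good by Step 2. As $\mathcal B_i$ does not occur, $i\in S^t$. Hence $S^t\supset[j_t]$. $\square$

### A.3 Proof of Corollary 5

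*Proof.* Take $\lambda=1/(n+1)$ and $\tau=2\log s$. Since $n\ge s$,

$$\Gamma\le\frac12+2\sqrt{\log s}+\frac{2\log s}{\sqrt s}=o(\log s).$$

For $m\le\lceil s^2\log s\rceil$, $P\le s$ and $M\le d/s^6$, it follows that

$$\Delta(\lfloor d/m\rfloor)\le s^{-1/2+o(1)}. \tag{12}$$

(i) If $s-q\le j\le s-2$, then $x_{j+2}^2=\lambda x_{j+1}^2<\lambda E(j)$. By induction, $j_t\le s-q+t$ for all $t\le q$. So $T(\lambda)\ge q$, and Theorem 3 with (12) applies.

(ii) Use Lemma 12 and condition on the intervals $I_1,\dots,I_s$ that contain the entries. Make every turn of index 1 active. Make a turn of $i+1$ active exactly when some active turn of $i$ precedes it. Every dormant turn of $i\ge2$ then precedes all active turns of $i-1$, so $i-1\notin K_i$. Since $x_i^2=\lambda x_{i-1}^2$, condition (5) holds.

Let $D$ be the number of $i<s$ for which $I_{i+1}$ precedes $I_i$. Index $s$ has no active turn before pass $D+1$. The variable $D$ counts the descents of a uniform permutation, so it has mean $(s-1)/2$ and variance $O(s)$. With probability $1-o(1)$ we thus have $D\ge P$, and hence $c_s=P$. Lemma 7 and (12) complete the proof. $\square$

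### A.4 Proof of Corollary 6

*Proof.* For the lower bounds, apply Lemma 7 with $\lambda=1/s$ and all $c_i=P$. Then $K_i=\emptyset$, condition (5) holds, and $\gamma=n/(2(s-1))$.

(i) Take $\tau=\log(4s)$ and $N=\lfloor d/s\rfloor\ge d/(2s)$. By (4), $e^\Gamma\le16s^2e^{n/(s-1)}$. The inequality $\Delta(N)\ge1/2$ then gives $d\le4608\,s^5PMe^{n/(s-1)}$.

(ii) Use Lemma 12 and take $\tau=2\log s$. Then $N=d^{1-o(1)}$ and $\Gamma\le(\alpha+o(1))\log d$. Hence $\Delta(N)\le1/s+d^{-\epsilon/2+o(1)}$.

(iii) If $\alpha>1$, Theorem 4 applies with a small enough parameter, for which $T(\lambda_+)=1$.

Let $\alpha<1$, and assume without loss of generality that $\epsilon<\alpha$. Put $\alpha'=\alpha-\epsilon/2$. Store every column with $|\langle\mathbf a_j,\mathbf y\rangle|\ge\sqrt{2\alpha'\log d}\,\|\mathbf y\|$, rounded to precision $\eta'=1/(8ds\sqrt n)$. The expected number of stored columns outside $S$ is at most $2d^{1-\alpha'}$. So $d^{1-\alpha+\epsilon}$ bits suffice with probability $1-o(1)$.

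For $i\in S$, given $\mathbf y$, the variable $\bar x_i\langle\mathbf a_i,\mathbf y\rangle/\|\mathbf y\|$ is Gaussian with mean $\|\mathbf y\|/s$ and variance less than 1. With probability $1-o(1)$ this mean is $\sqrt{(2\alpha+o(1))\log d}$. Since $s=d^{o(1)}$, all of $S$ is stored with probability $1-o(1)$.

Finally, search for a vector $\mathbf x'$ with $s$ entries $\pm1$ on the stored columns and $\|\mathbf y-\tilde{\mathbf A}\mathbf x'\|\le\eta's\sqrt n$, where $\tilde{\mathbf A}$ is the rounded matrix. The true signal qualifies. Any other solution satisfies $\|\mathbf A(\mathbf x'-\bar{\mathbf x})\|\le1/(4d)$ and $\|\mathbf x'-\bar{\mathbf x}\|\ge1$. For a fixed $\mathbf x'$ this has probability at most $(4d)^{-n}$. There are at most $(2d)^s$ candidates and $n\ge s$, so a wrong solution exists with probability at most $2^{-s}$. $\square$

## B Technical Lemmas

**Lemma 9.** *Let $\mathbf V=\rho\mathbf W+\sqrt{1-\rho^2}\,\mathbf U$, where $\mathbf U,\mathbf W\sim\mu$ are independent and $0\le\rho\le\sqrt\lambda$. Let $g$ be the density of $\mathbf V$ given $\mathbf W$, with respect to $\mu$. Then $\Pr(\log g(\mathbf V)>\Gamma)\le e^{-\tau}$.*

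*Proof.* A direct computation gives

$$\log g(\mathbf V)=\frac n2\log\frac1{1-\rho^2}+\frac12\langle\mathbf V-\mathbf U,\mathbf V+\mathbf U\rangle .$$

The vectors $\mathbf V-\mathbf U$ and $\mathbf V+\mathbf U$ are independent isotropic Gaussians, and the product of their coordinate variances is $4\rho^2$. The last term is therefore distributed as $\rho\langle\boldsymbol\xi,\boldsymbol\xi'\rangle$, with $\boldsymbol\xi,\boldsymbol\xi'\sim\mu$ independent. For $0<\theta<1$,

$$\log\mathbb Ee^{\theta\langle\boldsymbol\xi,\boldsymbol\xi'\rangle}=-\frac n2\log(1-\theta^2)\le\frac{n\theta^2}{2(1-\theta)} .$$

The Chernoff bound for this moment condition [5, Section 2.4] gives $\Pr(\langle\boldsymbol\xi,\boldsymbol\xi'\rangle>\sqrt{2n\tau}+\tau)\le e^{-\tau}$. The claim follows from $\rho\le\sqrt\lambda$. $\square$

**Lemma 10.** *Let $\mu^N(R)>0$, and let $f_j$ be the density, with respect to $\mu$, of the $j$-th marginal of $\mu^N(\cdot\mid R)$. Then*

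$$\sum_{j=1}^N\int(1-f_j)_+^2\,d\mu\le2\log\frac1{\mu^N(R)} .$$

*Proof.* For $f\ge0$ we have $f\log f-f+1\ge(1-f)_+^2/2$. So the $j$-th integral is at most $2\,\mathrm{KL}(f_j\mu\,\|\,\mu)$. With respect to a product measure, the relative entropies of the marginals sum to at most that of the joint law. The latter equals $\log(1/\mu^N(R))$. $\square$

Say that a density on $\mathbb R^n$ is of class $v$ if it equals $e^{-\|\mathbf z\|^2/(2v)}$ times a log-concave function. For example, if $\mathbf a'\sim\mu(\cdot\mid C)$ with $C$ convex and $x\ne0$, the density of $x\mathbf a'$ is of class $x^2$.

**Lemma 11** (See [20] for (a) and [17] for (b)).

*(a) The convolution of densities of classes $v_1$ and $v_2$ is of class $v_1+v_2$.*

*(b) If $\mathbf a$ has a density of class 1, then $\Pr(\langle\mathbf a-\mathbb E\mathbf a,\mathbf q\rangle\le-z)\le e^{-z^2/2}$ for every unit vector $\mathbf q$ and every $z>0$.*

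**Lemma 12.** *Let $s\to\infty$ with $d\ge s^6$. Put $m=\lceil s^2\log s\rceil$ and $N=\lfloor d/m\rfloor$, and cut $[mN]$ into $m$ intervals of length $N$. Let $J_1,\dots,J_s\in[d]$ be uniformly random distinct indices. With probability $1-o(1)$ they lie in distinct intervals. Given this event, the order of these intervals is a uniform permutation. Given the intervals, the $J_i$ are independent and uniform within them.*

*Proof.* An index falls outside $[mN]$ with probability at most $m/d$. Two given indices share an interval with probability at most $1/m$. The failure probability is thus at most $sm/d+s^2/(2m)=o(1)$. The other claims hold because all tuples of distinct indices are equally likely. $\square$
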